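\documentclass[conference]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\usepackage{enumitem}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\gen}{\textnormal{gen}}
\newcommand{\KL}[2]{D_{\textnormal{KL}}(#1\,\|\,#2)}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\title{On a Second-Moment Proof of the Generalization Error Bound for Stochastic Gradient Langevin Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give an elementary proof of the tightest bound of Rodr\'iguez-G\'alvez, Bassi, Thobaben, and Skoglund on the expected generalization error of stochastic gradient Langevin dynamics.
First, we compare two Gaussian trajectories by computing the variance of one martingale, the posterior mean of the bit that tells them apart.
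Then, we read off the generalization bound, with its original constant, a smaller summand, and an absolute value on the left-hand side.
The proof involves neither relative entropy nor an auxiliary prior, and it treats small and large gradients together.
Finally, we note that it justifies the pointwise minimum in the bound, which a choice between priors does not.
\end{abstract}

\section{Introduction}

Suppose that a randomized algorithm produces a \emph{hypothesis} $W$ from a \emph{dataset} $S=(Z_1,\ldots,Z_N)$ of independent samples with law $P_Z$.
Given a loss $\ell$, write $L_{P_Z}(w)\triangleq\bE[\ell(w,Z)]$ for the \emph{population risk} and $L_S(w)\triangleq\frac1N\sum_{i}\ell(w,Z_i)$ for the \emph{empirical risk}.
Our subject is the mean of the \emph{generalization error}
\[
 \gen(W,S)\triangleq L_{P_Z}(W)-L_S(W).
\]

Following Russo and Zou~\cite{russo}, Xu and Raginsky~\cite{xu} controlled this mean by the mutual information $I(W;S)$.
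Bu et al.~\cite{bu} and Negrea et al.~\cite{negrea} replaced the whole dataset by single samples and by random subsets.
Later, Steinke and Zakynthinou~\cite{steinke} proposed what we call the \emph{randomized subsample setting}.
There, $\tilde S=(\tilde Z_1,\ldots,\tilde Z_{2N})$ is i.i.d.\ with law $P_Z$, $U=(U_1,\ldots,U_N)$ consists of independent fair bits, independent of $\tilde S$, and $Z_i=\tilde Z_{i+U_iN}$.

In that setting, Haghifam et al.~\cite{haghifam} obtained a bound for Langevin dynamics in which an iteration costs little once the past iterates reveal the bit $U_J$ of a random index $J$.
Rodr\'iguez-G\'alvez et al.~\cite{rg20} carried it over to stochastic gradient Langevin dynamics (SGLD), with a cost $f_{J,t}$ per iteration, and proved a second bound whose cost $g_{J,t}$ suits large gradients.
Their final result~\cite[Corollary~2]{rg20}, which contains both, charges $\min(f_{J,t},g_{J,t})$.

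The argument in~\cite{rg20} starts from a generalization bound in relative entropy, obtained from the Donsker--Varadhan formula, and continues with data processing and the chain rule.
It is then completed twice: once with a Gaussian prior process, and once with a mixture prior process and a lemma on the relative entropy from a mixture.
The shortest variant we know derives the starting bound from Pinsker's inequality~\cite[Corollary~4]{rg21} and leaves the other steps as they are.

Here, one variance computation replaces these steps. Specifically:
\begin{enumerate}[label=(\roman*)]
\item We bound the distance between two Gaussian trajectories through the increments of a posterior mean (Proposition~\ref{prop:two}).
\item We deduce a bound for SGLD with a single cost per iteration (Proposition~\ref{prop:sgld}). This cost lies below both $f_{J,t}$ and $g_{J,t}$, which proves~\cite[Corollary~2]{rg20} (Corollary~\ref{cor:main}).
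\item We observe that no choice of prior at a given iteration attains $\min(f_{J,t},g_{J,t})$ in general, so our proof also fills a gap in the original one (Remark~\ref{rem:gap}).
\end{enumerate}

\section{Preliminaries}

\subsubsection{Notation}
Logarithms are natural, $[N]\triangleq\{1,\ldots,N\}$, and a superscript denotes a history, as in $\theta^t=(\theta_0,\ldots,\theta_t)$.
For $x\in[0,1]$ and $r\ge0$, we set $\rho=e^{-r/4}$ and define
\begin{align}
 \psi(x)&\triangleq\big(x^{2/3}+(1-x)^{2/3}\big)^3,\nonumber\\
 \kappa(r,x)&\triangleq4\min\Big\{1-\rho,\ \frac{1-\rho^2}{\psi(x)}\Big\}.
 \label{eq:kappa}
\end{align}
Thus $0\le\kappa\le4$, $\kappa(0,x)=0$, and $\kappa(r,x)=\kappa(r,1-x)$.

\vspace{1mm}
\subsubsection{A scalar Lemma}
The next inequality serves only to compare our cost with the two costs in~\cite{rg20}.

\begin{lemma}
\label{lem:scalar}
For all $r\ge0$ and $x\in[0,1]$,
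\[
 x^2\kappa(r,x)\le\min\big\{rx^2,\ -\log(1-x+xe^{-r})\big\}.
\]
\end{lemma}

\begin{proof}
The first bound holds because $\kappa\le4(1-\rho)\le r$.
For the second, we use a known refinement of Hoeffding's lemma~\cite{kearns,lin}, reproved in Appendix~\ref{app:scalar}: for all $s\ge0$,
\begin{equation}
 -\log(1-x+xe^{-s})\ge xs-\psi(x)s^2/16.
 \label{eq:ks}
\end{equation}
Take $s=2x\kappa/(1+\rho)$, so that $s\le8\frac{1-\rho}{1+\rho}=8\tanh\frac r8\le r$.
The left-hand side of~\eqref{eq:ks} is nondecreasing in $s$, and $\psi(x)\kappa\le4(1-\rho^2)$. Hence
\[
 -\log(1-x+xe^{-r})\ge x^2\kappa\Big(\frac{2}{1+\rho}-\frac{1-\rho}{1+\rho}\Big)=x^2\kappa.\qedhere
\]
\end{proof}

\section{A Two-Trajectory Bound}

In this section, $\bP_0$ and $\bP_1$ are two laws of a trajectory $\theta^T$ in $\bR^d$, with expectations $\bE_0$ and $\bE_1$.
They give $\theta_0$ the same law, and under $\bP_u$ the law of $\theta_t$ given $\theta^{t-1}$ is $\cN(\mu_{u,t},\sigma_t^2I_d)$.
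Here $\sigma_t>0$, and $\mu_{u,t}$ is a measurable function of $\theta^{t-1}$.
We let $r_t\triangleq\|\mu_{1,t}-\mu_{0,t}\|^2/(2\sigma_t^2)$.

\begin{proposition}
\label{prop:two}
For $t\in[T]$, let $\pi_t\in[0,1]$ be any measurable function of $\theta^{t-1}$, and put
\[
 A_u\triangleq\sum_{t=1}^T\bE_u\big[(u-\pi_t)^2\kappa(r_t,\pi_t)\big],\qquad u\in\{0,1\}.
\]
Then every measurable $h=h(\theta^T)\in[-1,1]$ satisfies
\begin{equation}
 \big|\bE_1[h]-\bE_0[h]\big|\le\sqrt{2A_0}+\sqrt{2A_1}.
 \label{eq:two}
\end{equation}
\end{proposition}

\begin{proof}
Fix $\beta\in(-\frac13,\frac13)$.
Draw a sign $X$ with mean $\beta$, and then draw the trajectory from $\bP_1$ if $X=1$ and from $\bP_0$ if $X=-1$.
The posterior mean $M_t\triangleq\bE[X|\theta^t]$ is a martingale with $M_0=\beta$.
With $G\triangleq\frac12(\bE_1[h]-\bE_0[h])$, we have
\[
 (1-\beta^2)G=\bE[(X-\beta)h]=\bE[(M_T-M_0)h].
\]
The Cauchy--Schwarz inequality and the orthogonality of martingale increments give
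\begin{equation}
 (1-\beta^2)^2G^2\le\sum_{t=1}^T\bE\big[(M_t-M_{t-1})^2\big].
 \label{eq:var}
\end{equation}

\emph{Computing an increment.}
Fix $\theta^{t-1}$ and write $m=M_{t-1}$, $\pi=\pi_t$, and $\rho=e^{-r_t/4}$.
Gaussian densities are positive, so $|m|<1$.
Let $k_0,k_1$ be the two conditional densities of $\theta_t$, and set
\[
 k=\frac{k_0+k_1}{2},\qquad \xi=\frac{k_1-k_0}{k_1+k_0},\qquad \omega=\sqrt{1-\xi^2}.
\]
Completing the square shows that $\int k\omega=\int\sqrt{k_0k_1}=\rho$.
The next iterate has density $k(1+m\xi)$, and Bayes' rule reads $M_t-m=(1-m^2)\xi/(1+m\xi)$.
Reflection through the midpoint of the two means preserves $k$ and negates $\xi$.
Averaging over this reflection,
\begin{align}
 \frac{\bE[(M_t-m)^2|\theta^{t-1}]}{1-m^2}
 &=\int k\,\xi^2\,\frac{1-m^2}{1-m^2\xi^2}\nonumber\\
 &\le\int k(1-\omega^2)(1-m^2\omega^2)\triangleq v,
 \label{eq:step}
\end{align}
where we used $(1-m^2\xi^2)(1-m^2\omega^2)\ge1-m^2$.

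\emph{Bounding it.}
Let $\Lambda$ be the tangent line at $\beta$ to the convex function $y\mapsto1/(1-y^2)$ on $(-1,1)$.
It lies below that function, and it is positive on $[-1,1]$ because
\begin{equation}
 \Lambda(\pm1)=\frac{(1\mp\beta)(1\pm3\beta)}{(1-\beta^2)^2}.
 \label{eq:ends}
\end{equation}
We claim that $v\le\kappa(r_t,\pi)\Gamma$, where
\[
 \Gamma\triangleq\frac{\pi^2}{(1+m)\Lambda(1)}+\frac{(1-\pi)^2}{(1-m)\Lambda(-1)}.
\]
The two denominators add up to $2\Lambda(m)$, so $2\Lambda(m)\Gamma\ge1$ by the Cauchy--Schwarz inequality.
Since $m\omega=\frac{1+\omega}{2}m+\frac{1-\omega}{2}(-m)$,
\[
 \frac{1}{1-m^2\omega^2}\ge\Lambda(m\omega)\ge\frac{1+\omega}{2}\Lambda(m)\ge\frac{1+\omega}{4\Gamma}.
\]
Therefore $v\le4\Gamma\int k(1-\omega)=4(1-\rho)\Gamma$.
Next, H\"older's inequality for the terms of $\Gamma$, the numbers $1\pm m$, and the numbers $\Lambda(\pm1)$ gives $\psi(\pi)\le\Gamma\cdot2\cdot2\Lambda(0)\le4\Gamma$.
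Together with Jensen's inequality, this yields
\[
 v\le1-\int k\omega^2\le1-\rho^2\le\frac{4(1-\rho^2)}{\psi(\pi)}\,\Gamma,
\]
and the claim follows from~\eqref{eq:kappa}.

\emph{Summing.}
We have shown that the conditional second moment of the $t$th increment is at most
\[
 \kappa(r_t,\pi_t)\bigg[\frac{(1-M_{t-1})\pi_t^2}{\Lambda(1)}+\frac{(1+M_{t-1})(1-\pi_t)^2}{\Lambda(-1)}\bigg].
\]
For a bounded function $Y$ of $\theta^{t-1}$, we have $\bE[(1-M_{t-1})Y]=\bE[(1-X)Y]=(1-\beta)\bE_0[Y]$, and likewise $\bE[(1+M_{t-1})Y]=(1+\beta)\bE_1[Y]$.
Thus~\eqref{eq:var} and~\eqref{eq:ends} give
\[
 G^2\le\frac{A_0}{1+3\beta}+\frac{A_1}{1-3\beta}.
\]
The infimum of the right-hand side over $\beta\in(-\frac13,\frac13)$ is $\frac12(\sqrt{A_0}+\sqrt{A_1})^2$, which proves~\eqref{eq:two}.
\end{proof}

\begin{remark}
\label{rem:fair}
The bias $\beta$ and the line $\Lambda$ are there only to keep $A_0$ and $A_1$ under separate square roots, as the statement in~\cite{rg20} requires.
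For a fair sign, \eqref{eq:var}, \eqref{eq:step}, and $v\le1-\rho^2$ already give
\[
 G^2\le\sum_{t=1}^T\bE\big[(1-M_{t-1}^2)(1-e^{-r_t/2})\big].
\]
That is, each iteration is weighted by the variance that $X$ still has given the past.
\end{remark}

\begin{remark}
Several ingredients have precedents.
The left-hand side of~\eqref{eq:step} is a Le~Cam divergence, and its bound by $1-\rho^2$ appears in~\cite[Appendix~B]{pw}.
The Cauchy--Schwarz inequality under a mixture with weights $\frac13$ and $\frac23$, the endpoint of our range of $\beta$, is familiar from Kemperman's proof of Pinsker's inequality~\cite{kemperman}.
Bounds on the total variation by stepwise Hellinger distances go back to~\cite{kls}, and the Hellinger distance was applied to the stability of SGLD in~\cite{mou,banerjee}.
\end{remark}

\section{Bounds on Stochastic Gradient Langevin Dynamics}

We now apply Proposition~\ref{prop:two} to the two runs of SGLD that differ in one bit of $U$.

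\subsection{The algorithm}

Hypotheses $W_\theta$ are indexed by $\theta\in\bR^d$.
Given step sizes $\eta_t$, noise levels $\sigma_t>0$, and random nonempty batches $V_t\subseteq[N]$, SGLD iterates
\[
 \theta_t=\theta_{t-1}-\frac{\eta_t}{|V_t|}\sum_{i\in V_t}\nabla_\theta\ell(W_{\theta_{t-1}},Z_i)+\sigma_t\varepsilon_t
\]
for $t\in[T]$, with $\varepsilon_t\sim\cN(0,I_d)$, and returns $W=W_{\theta_T}$.
Let $J$ be uniform on $[N]$.
The variables $\tilde S$, $U$, $J$, $V^T$, $\theta_0$, $\varepsilon_1,\ldots,\varepsilon_T$ are independent.

As in~\cite{haghifam,rg20}, the bounds involve the \emph{two-sample incoherence}
\[
 \zeta_{J,t}\triangleq\nabla_\theta\ell(W_{\theta_{t-1}},\tilde Z_J)-\nabla_\theta\ell(W_{\theta_{t-1}},\tilde Z_{J+N})
\]
and an estimate $\pi_{J,t}\in[0,1]$ of $U_J$, which may be any measurable function of $(J,\tilde S,U_{J^c},V^t,\theta^{t-1})$.
Here $U_{J^c}$ lists the bits other than $U_J$.
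We abbreviate
\[
 r_{J,t}\triangleq\frac{\eta_t^2\|\zeta_{J,t}\|^2}{2\sigma_t^2|V_t|^2},\qquad \mathcal T_J\triangleq\{t\in[T]:J\in V_t\}.
\]
Finally, $\bE'$ denotes expectation given $(J,\tilde S,U,V^T)$.
In the $t$th summand below, it integrates $\theta^{t-1}$ against its law given $(\tilde S,U,V^{t-1})$, so it is the inner expectation of~\cite{rg20}.

\subsection{Expected generalization error bounds}

\begin{proposition}
\label{prop:sgld}
In the randomized subsample setting, let $\ell$ take values in $[a,b]$, and let
$c_{J,t}\triangleq(U_J-\pi_{J,t})^2\kappa(r_{J,t},\pi_{J,t})$.
Then SGLD satisfies
\begin{equation}
 \big|\bE[\gen(W,S)]\big|\le\sqrt2(b-a)\,\bE\Bigg[\sqrt{\sum_{t\in\mathcal T_J}\bE'[c_{J,t}]}\Bigg].
 \label{eq:sgld}
\end{equation}
\end{proposition}

\begin{proof}
We may assume $a<b$. Let
\[
 h=\frac{\ell(W,\tilde Z_J)-\ell(W,\tilde Z_{J+N})}{b-a}\in[-1,1].
\]
The unused member of the $J$th pair has law $P_Z$ and is independent of $W$, while the other member is $Z_J$.
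Hence
\begin{equation}
 \bE[\gen(W,S)]=(b-a)\,\bE[(2U_J-1)h].
 \label{eq:sym}
\end{equation}
Condition on $(J,\tilde S,U_{J^c},V^T)$.
The bit $U_J$ remains fair, and the laws $\bP_u$ of the trajectory given $U_J=u$ are as in Proposition~\ref{prop:two}, with $r_t=r_{J,t}$ for $t\in\mathcal T_J$ and $r_t=0$ otherwise.
Taking $\pi_t=\pi_{J,t}$, we get $A_{U_J}=\sum_{t\in\mathcal T_J}\bE'[c_{J,t}]$.
The conditional mean of $(2U_J-1)h$ is $\frac12(\bE_1[h]-\bE_0[h])$.
By~\eqref{eq:two}, its absolute value is at most the conditional mean of $\sqrt{2A_{U_J}}$.
Taking expectations gives~\eqref{eq:sgld}.
\end{proof}

\begin{corollary}[{\cite[Corollary~2]{rg20}}]
\label{cor:main}
In the setting of Proposition~\ref{prop:sgld}, define
\begin{align*}
 f_{J,t}&\triangleq r_{J,t}(U_J-\pi_{J,t})^2,\\
 g_{J,t}&\triangleq-\log\big(|U_J-\pi_{J,t}|e^{-r_{J,t}}+|1-\pi_{J,t}-U_J|\big).
\end{align*}
Then
\begin{multline*}
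 \big|\bE[\gen(W,S)]\big|\\
 \le\sqrt2(b-a)\,\bE\Bigg[\sqrt{\sum_{t\in\mathcal T_J}\bE'\big[\min(f_{J,t},g_{J,t})\big]}\Bigg].
\end{multline*}
\end{corollary}

\begin{proof}
Let $x=|U_J-\pi_{J,t}|$.
Then $1-x=|1-\pi_{J,t}-U_J|$ and $\kappa(r_{J,t},\pi_{J,t})=\kappa(r_{J,t},x)$, so Lemma~\ref{lem:scalar} states that $c_{J,t}\le\min(f_{J,t},g_{J,t})$.
\end{proof}

Keeping only $f_{J,t}$ or only $g_{J,t}$ gives~\cite[Propositions~6 and~7]{rg20}.
With full batches, the former is~\cite[Theorem~4.2]{haghifam}.

\begin{remark}
\label{rem:gap}
In~\cite{rg20}, the minimum is obtained by selecting the better of two priors at each iteration.
This is valid when the selection does not look at $U_J$, since a prior may not depend on that bit.
However, which of $f_{J,t}$ and $g_{J,t}$ is smaller can depend on $U_J$.
Appendix~\ref{app:gap} exhibits an iteration at which no prior has relative entropy at most $\min(f_{J,t},g_{J,t})$ for both values of $U_J$.
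Corollary~\ref{cor:main} shows that the bound is nevertheless correct as stated.
\end{remark}

\begin{remark}
The individual conditional mutual information bound~\cite[Proposition~3]{rg20}, valid for any algorithm, needs only~\eqref{eq:sym} and the Cauchy--Schwarz step.
Given $J=i$, let $M=\bE[2U_i-1|W,\tilde Z_i,\tilde Z_{i+N}]$.
Then $(\bE[(2U_i-1)h])^2\le\bE[M^2]$, and the series of the binary entropy gives
\[
 \bE[M^2]\le\sum_{n\ge1}\frac{\bE[M^{2n}]}{n(2n-1)}=2I(W;U_i|\tilde Z_i,\tilde Z_{i+N}).
\]
We claim no novelty for this; compare~\cite[Corollary~3]{rg21} and~\cite{wang}.
\end{remark}

\section{Discussion}

We obtained the SGLD bounds of~\cite{rg20} from the variance of the posterior mean of one bit.
Orthogonality of increments does the work of the chain rule, and the only Gaussian integral needed is $\int\sqrt{k_0k_1}=e^{-r/4}$.
Because the martingale is bounded, large gradients call for no separate construction.
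For the same reason, the cost $c_{J,t}$ never exceeds $4(U_J-\pi_{J,t})^2$, whereas $f_{J,t}$ and $g_{J,t}$ both equal $r_{J,t}$ when $\pi_{J,t}=1-U_J$.

\newpage
\onecolumn
\appendix

\subsection{Details of Lemma~\ref{lem:scalar}}
\label{app:scalar}

Inequality~\eqref{eq:ks} is the combination of
\[
 \log(1-x+xe^{-s})\le-xs+\frac{2x-1}{4\log\frac{x}{1-x}}\,s^2
 \qquad\text{and}\qquad
 \frac{2x-1}{4\log\frac{x}{1-x}}\le\frac{\psi(x)}{16}.
\]
The first is the Kearns--Saul inequality~\cite{kearns,schlemm}.
The second is Lin's bound~\cite{lin} on the logarithmic mean by the power mean of order $1/3$, applied to $x^2$ and $(1-x)^2$.
We include proofs for completeness.
By continuity we may take $x\notin\{0,\frac12,1\}$ and write $x=e^y/(2\cosh y)$ with $y\ne0$.
The coefficient of $s^2$ above is then $\tanh(y)/(8y)$.

For the first inequality we use, as in~\cite{jj}, that $p\mapsto\log\cosh\sqrt p$ is concave, its derivative $\tanh(\sqrt p)/(2\sqrt p)$ being decreasing.
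Its tangent at $p=y^2$ gives
\[
 \log(1-x+xe^{-s})=-\frac s2+\log\frac{\cosh(y-s/2)}{\cosh y}
 \le-\frac s2+\frac{\tanh y}{2y}\Big(\frac{s^2}{4}-ys\Big)
 =-xs+\frac{\tanh y}{8y}\,s^2.
\]
For the second, assume $y>0$ by symmetry and let $\tau=\tanh(2y/3)$.
Since $\psi(x)=2\cosh^3(2y/3)/\cosh^2y$,
\[
 \frac{4\tanh y}{\psi(x)}=\frac{\sinh 2y}{\cosh^3(2y/3)}=3\tau+\tau^3\le3\operatorname{artanh}\tau=2y,
\]
that is, $\tanh(y)/(8y)\le\psi(x)/16$.
\hfill\qedsymbol

\subsection{Details of Remark~\ref{rem:gap}}
\label{app:gap}

This example is not used in the proofs above.
Consider an iteration whose laws under $U_J=0$ and $U_J=1$ are $K_0=\cN(0,1)$ and $K_1=\cN(\sqrt{2r},1)$, and let the estimate be $\pi=1/(2r)$, with $r$ large.
If $U_J=0$, then $f_{J,t}=1/(4r)$, and if $U_J=1$, then $g_{J,t}\le\log(2r)$.
A prior $Q$ attaining the minimum for both values of the bit would therefore satisfy
\[
 \KL{K_0}{Q}\le\frac1{4r}\qquad\text{and}\qquad\KL{K_1}{Q}\le\log(2r).
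\]
Let $B=(\sqrt{r/2},\infty)$, $q=Q(B)$, and $\delta=K_0(B)=1-K_1(B)\le e^{-r/4}$.
With $H$ the binary entropy, data processing gives
\[
 \KL{K_0}{Q}\ge(1-\delta)q-H(\delta)\qquad\text{and}\qquad\KL{K_1}{Q}\ge(1-\delta)\log\frac1q-H(\delta).
\]
Both $\delta$ and $H(\delta)$ are exponentially small in $r$.
Hence the first constraint forces $q\le(1+o(1))/(4r)$ and the second forces $q\ge(1-o(1))/(2r)$.
For large $r$, no such $Q$ exists.

\end{document}
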